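# A Short Proof of Exact Convergence for Distributed LQR Design from Local Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malladi and Monshizadeh showed that agents holding additive shares of a system matrix can compute the linear-quadratic regulator (LQR) by running differential Riccati equations with proportional-integral (PI) coupling. Their theorem assumes a stabilizable system, positive definite weights, a connected undirected graph, zero initialization, and a sufficiently large coupling gain. We give a short, self-contained proof under the same assumptions. It rests on two identities. The first evaluates the Riccati vector field along an eigenvector of the network average. The second turns the PI coupling into a proportional coupling with a complex gain. A first-exit-time argument then proves convergence, with no vectorization, block matrix inequality, cone-invariance theorem, or prior convergence result for the Riccati flow. The argument also gives an exponential rate and an explicit sufficient gain.

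## 1 Introduction

Data-driven control designs feedback laws from measurements, usually under the assumption that one designer sees all of them [2]. Malladi and Monshizadeh [1] drop this assumption. In their setting, each agent turns a single sample into a share of the unknown state matrix and integrates a local differential Riccati equation (DRE), coupled to those of its neighbors. Their main result [1, Theorem 4] concerns PI coupling over a connected undirected graph. If the gain is large and the agents start from zero, every local estimate converges to the stabilizing solution $P^*$ of the algebraic Riccati equation (ARE).

*Motivation and Challenges.* The theorem is not local, since the initial point is not close to $P^*$. Moreover, solutions of the DRE can escape in finite time outside the positive semidefinite cone, and the initial point lies on the boundary of that cone.

The proof in [1] constructs a trace Lyapunov function for the DRE and vectorizes the network dynamics. It then analyzes a composite Lyapunov function with two free weights through a Schur complement. For non-scalar systems, the relevant sublevel set of the trace function extends outside the cone. An invariance theorem [3, Theorem 4.1.6] is therefore applied to a perturbed DRE as well.

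A different norm avoids this difficulty. In coordinates where $P^*=I$, the ball in the $2$-norm that is centered at $P^*$ and passes through zero is $\{S: 0\le S\le 2I\}$, which lies in the cone. A one-line computation shows that the Riccati vector field points inward on the boundary of this ball, and of slightly larger ones.

*Related work.* The algorithm and the convergence statement are due to [1], whose proof is the only one we know of. From that proof we retain the normalization by $P^{*1/2}$, the shift of the integral state, and the separation into average and disagreement. This separation is standard in blended dynamics [4]. In that framework, PI coupling has been used for Lyapunov equations [5] and for convex optimization [6].

General singular perturbation theorems [7, Chapter 11] offer another route, but they take the stability theory of the DRE [8] as an input. Bian and Jiang [9] study perturbed DREs through converse Lyapunov and optimal control arguments. Their result on feedback interconnections is local unless the cost weights are retuned.

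Our treatment of the average is closest to that of Gaubert and Qu [10, Theorem 3.7]. They trap an order-preserving flow, in the interior of a cone, between time-varying multiples of its equilibrium. We use barriers of this kind, but allow them to start slightly outside the cone, and we need no order preservation. Complex coordinates for a damped rotation and first-exit-time arguments are classical devices.

*Contributions.* First, we prove [1, Theorem 4] under its original hypotheses, using none of the lemmas of [1] and no result about the DRE. The proof also gives an exponential rate. Second, we obtain from the same argument an explicit sufficient gain, which depends on $P^*$, and the companion result [1, Theorem 2] for Hurwitz systems.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the main theorem and its complete proof. Section 5 gives the two consequences, and Section 6 concludes.

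## 2 Notations and preliminaries

Let $\mathcal I:=\{1,\dots,N\}$, and let $\|\cdot\|$ denote the $2$-norm. Bold letters denote tuples $\mathbf X=(X_1,\dots,X_N)$ of real or complex $n\times n$ matrices. Tuples carry the entrywise Euclidean inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|_F$, so that

$$\max_i\|X_i\|\le\|\mathbf X\|_F\le\sqrt{nN}\,\max_i\|X_i\|. \tag{1}$$

A tuple is *zero-sum* if $\sum_iX_i=0$. The orthogonal projection $\Pi$ onto the zero-sum tuples subtracts the average from each component.

For a connected undirected graph on $\mathcal I$ with neighbor sets $\mathcal N_i$, the Laplacian acts by $(L\mathbf X)_i:=\sum_{j\in\mathcal N_i}(X_i-X_j)$. It is self-adjoint, satisfies $L\Pi=\Pi L=L$, and obeys

$$\langle\mathbf X,L\mathbf X\rangle\ge\lambda\|\mathbf X\|_F^2\quad\text{for every zero-sum }\mathbf X. \tag{2}$$

Here $\lambda>0$ is the algebraic connectivity of the graph, or any positive number if $N=1$. In particular, $L$ is invertible on the real zero-sum tuples.

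## 3 Problem statement

Consider the system $\dot x=Ax+Bu$ with $(A,B)$ stabilizable. Let $Q,R>0$ and $D:=BR^{-1}B^T\ge0$. The ARE

$$F(P):=A^TP+PA+Q-PDP=0 \tag{3}$$

has a unique stabilizing solution $P^*$, which is positive definite [11]. The LQR gain is $-R^{-1}B^TP^*$.

In [1], agent $i$ holds one sample $(x_i,u_i,r_i)$ with $r_i=Ax_i+Bu_i$. It forms the share $A_i:=(r_i-Bu_i)y_i^T$, where the vectors $y_i$ satisfy $\sum_ix_iy_i^T=I$. These shares sum to $A$, which is the only property of them that we need.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $Q,R>0$, the real matrices $A_1,\dots,A_N$ sum to $A$, and the communication graph is connected and undirected.

Define $F_i(P):=NA_i^TP+NPA_i+Q-PDP$, so that $F=\frac1N\sum_iF_i$. The algorithm of [1] is

$$\begin{aligned}\dot P_i&=F_i(P_i)+\gamma\sum_{j\in\mathcal N_i}(P_j-P_i)+\gamma\sum_{j\in\mathcal N_i}(Y_j-Y_i),\\ \dot Y_i&=-\gamma\sum_{j\in\mathcal N_i}(P_j-P_i).\end{aligned}$$

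With $\mathbf F(\mathbf P):=(F_1(P_1),\dots,F_N(P_N))$, it reads

$$\dot{\mathbf P}=\mathbf F(\mathbf P)-\gamma L(\mathbf P+\mathbf Y),\qquad\dot{\mathbf Y}=\gamma L\mathbf P. \tag{4}$$

**Problem 1.** Under Assumption 1, show that for all sufficiently large $\gamma$, the solution of (4) starting from zero satisfies $P_i(t)\to P^*$ for every $i\in\mathcal I$.

## 4 Convergence of the distributed LQR algorithm

The following theorem solves Problem 1. Its last assertion is [1, Theorem 4].

**Theorem 1.** *Let Assumption 1 hold. Let $q>0$ be the smallest eigenvalue of $P^{*-1/2}QP^{*-1/2}$, and fix $\mu\in(0,q)$. Then there is $\gamma^*>0$ such that, for every $\gamma>\gamma^*$, the solution of (4) with $\mathbf P(0)=\mathbf Y(0)=\mathbf 0$ exists for all $t\ge0$ and satisfies*

$$\|P_i(t)-P^*\|\le2\|P^*\|e^{-\mu t},\qquad i\in\mathcal I.$$

*In particular, $\lim_{t\to\infty}P_i(t)=P^*$ for every $i\in\mathcal I$.*

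We first normalize. With $M:=P^{*1/2}$, replace each matrix $X\in\{P_i,Y_i,Q,P^*\}$ by $M^{-1}XM^{-1}$. Also replace $A_i$, $A$ and $D$ by $MA_iM^{-1}$, $MAM^{-1}$ and $MDM$. Equations (3) and (4) keep their form, and now

$$P^*=I,\qquad A+A^T=D-Q,\qquad Q\ge qI,\qquad D\ge0. \tag{5}$$

We work in these coordinates, in which it suffices to prove $\|P_i(t)-I\|\le2e^{-\mu t}$.

The proof uses two short lemmas. The first shows that the Riccati vector field factors along an eigenvector.

**Lemma 1.** *Let (5) hold, let $S$ be real symmetric, and let $v$ be a real unit vector with $(S-I)v=zv$. Then*

$$v^TF(S)v=-z\,v^T\big(Q+(1+z)D\big)v.$$

**Proof.** Put $s:=1+z$. Since $Sv=sv$ and $A+A^T=D-Q$,

$$v^TF(S)v=v^T\big(s(D-Q)+Q-s^2D\big)v=(1-s)\,v^T(Q+sD)v.\qquad\blacksquare$$

The second lemma merges the disagreement and the integral state into one variable. Let $\mathbf P^*:=(I,\dots,I)$. The tuple $\mathbf F(\mathbf P^*)$ is zero-sum by (3). Hence there is a real zero-sum tuple $\mathbf H$, independent of $\gamma$, with $L\mathbf H=\mathbf F(\mathbf P^*)$. Define

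$$S:=\frac1N\sum_{i=1}^NP_i,\qquad\mathbf W:=\Pi\mathbf P+\omega\,(\Pi\mathbf Y-\mathbf H/\gamma),\qquad\omega:=\frac{1+\sqrt{-3}}2.$$

**Lemma 2.** *Along every real solution of (4) with $\gamma>0$, we have $\|P_i-S\|\le2\|\mathbf W\|_F$ for all $i\in\mathcal I$, and*

$$\frac{d}{dt}\|\mathbf W\|_F^2\le-\gamma\lambda\|\mathbf W\|_F^2+2\|\mathbf W\|_F\,\|\mathbf F(\mathbf P)-\mathbf F(\mathbf P^*)\|_F. \tag{6}$$

**Proof.** For real $a,b$ we have $|a+\omega b|^2=a^2+ab+b^2\ge\frac34a^2$. Applied entrywise, this gives $\|\Pi\mathbf P\|_F\le2\|\mathbf W\|_F$, which implies the first claim.

Next, $1-\omega=\bar\omega$ and $\bar\omega\omega=1$, so (4) yields

$$\dot{\mathbf W}=\Pi\mathbf F(\mathbf P)-\gamma L(\bar\omega\mathbf P+\mathbf Y)=-\gamma\bar\omega L\mathbf W+\Pi\big(\mathbf F(\mathbf P)-\mathbf F(\mathbf P^*)\big).$$

Take twice the real part of the inner product with the zero-sum tuple $\mathbf W$. Since $2\operatorname{Re}\bar\omega=1$, (6) follows from (2) and the Cauchy–Schwarz inequality. $\blacksquare$

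**Proof of Theorem 1.** The vector field of (4) is polynomial and maps symmetric matrices to symmetric matrices. The solution is therefore real symmetric on its maximal interval of existence $[0,T)$.

Let $\ell$ be a common Lipschitz constant of $F_1,\dots,F_N$, in the $2$-norm, on the ball $\|X-I\|\le2$. Choose $\delta\in(0,\frac12]$ with $\delta(\|D\|+\ell)<q-\mu$, and set

$$c:=\frac{8\ell\sqrt{nN}}{\delta},\qquad\gamma^*:=\max\Big\{\frac{2\|\mathbf H\|_F}{\delta},\ \frac{2\mu+c}{\lambda}\Big\}. \tag{7}$$

Fix $\gamma>\gamma^*$. We claim that the following properties hold on $[0,T)$:

- **(P1)** $\ e^{\mu t}\|S(t)-I\|<1+\delta$,
- **(P2)** $\ e^{\mu t}\|\mathbf W(t)\|_F<\delta/2$.

Both hold at $t=0$, where the left sides equal $1$ and $\|\mathbf H\|_F/\gamma$. Whenever both hold, even non-strictly, Lemma 2 gives

$$\|P_i-S\|\le\delta e^{-\mu t},\qquad\|P_i-I\|\le(1+2\delta)e^{-\mu t}\le2e^{-\mu t}. \tag{8}$$

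In particular, $S$ and all $P_i$ then lie in the ball on which $\ell$ is valid.

Suppose that the claim fails for the first time at $\tau\in(0,T)$. By continuity, (8) holds at $\tau$, and (P1) or (P2) becomes an equality there. We exclude both cases.

*Equality in (P1).* Let $v$ be a real unit eigenvector of $S(\tau)-I$ for an eigenvalue of largest modulus. Keep $v$ fixed and put $z(t):=v^T(S(t)-I)v$. At time $\tau$ we have $|z|=(1+\delta)e^{-\mu\tau}$, so $1+z\ge-\delta$. Averaging (4) gives $\dot S=\frac1N\sum_iF_i(P_i)$. Hence, by (8),

$$\|\dot S-F(S)\|\le\ell\max_i\|P_i-S\|\le\delta\ell\,|z|$$

at time $\tau$. Lemma 1 and (5) now give, at the same time,

$$z\dot z\le-z^2\,v^T\big(Q+(1+z)D\big)v+\delta\ell z^2\le-\big(q-\delta\|D\|-\delta\ell\big)z^2<-\mu z^2.$$

Thus $e^{2\mu t}z^2$ has a negative derivative at $\tau$. This is impossible, because it equals $(1+\delta)^2$ at $\tau$ and, by (P1), is smaller before $\tau$.

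*Equality in (P2).* At time $\tau$, (1) and (8) give

$$2\|\mathbf F(\mathbf P)-\mathbf F(\mathbf P^*)\|_F\le4\ell\sqrt{nN}\,e^{-\mu\tau}=c\,\|\mathbf W\|_F.$$

By (6) and (7), it follows that

$$\frac{d}{dt}\|\mathbf W\|_F^2\le-(\gamma\lambda-c)\|\mathbf W\|_F^2<-2\mu\|\mathbf W\|_F^2.$$

Thus $e^{2\mu t}\|\mathbf W\|_F^2$ has a negative derivative at $\tau$. This is impossible, because it equals $\delta^2/4$ at $\tau$ and is smaller before $\tau$.

The claim follows, so (8) holds on $[0,T)$. Then $\mathbf P$ and $\dot{\mathbf Y}=\gamma L\mathbf P$ are bounded, which rules out finite escape. Hence $T=\infty$, and (8) is the required estimate. $\blacksquare$

## 5 Consequences of the proof

### 5.1 An explicit coupling gain

The constants in (7) can be evaluated directly.

**Proposition 1.** *Under the hypotheses of Theorem 1, its conclusion holds for every*

$$\gamma>\frac{17\sqrt{nN}\,\ell^2}{\lambda\,(q-\mu)},$$

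*where, in the original coordinates,*

$$\ell:=2N\max_i\|P^{*1/2}A_iP^{*-1/2}\|+6\|P^{*1/2}DP^{*1/2}\|.$$

**Proof.** In the coordinates (5), $\ell=2N\max_i\|A_i\|+6\|D\|$. This is an admissible Lipschitz constant, since $\|X\|\le3$ on the ball $\|X-I\|\le2$. Also $q\le\|D-A-A^T\|\le\ell$, so $\delta:=(q-\mu)/(2\ell)$ is admissible.

Since $\Pi\mathbf F(\mathbf 0)=\Pi(Q,\dots,Q)=\mathbf 0$, inequalities (1) and (2) give

$$\lambda\|\mathbf H\|_F\le\|\mathbf F(\mathbf P^*)\|_F=\big\|\Pi\big(\mathbf F(\mathbf P^*)-\mathbf F(\mathbf 0)\big)\big\|_F\le\ell\sqrt{nN}.$$

The maximum in (7) is therefore its second entry, and $\lambda\gamma^*=2\mu+16\sqrt{nN}\,\ell^2/(q-\mu)$. The result follows from $2\mu(q-\mu)\le q^2\le\ell^2$. $\blacksquare$

**Remark.** The bound is sufficient and is not claimed to be sharp. It involves $P^*$ and global network quantities, so the agents can use it only if they have prior bounds on them.

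### 5.2 Lyapunov certificates

For $B=0$, (3) is a Lyapunov equation, and we recover [1, Theorem 2].

**Proposition 2.** *Let Assumption 1 hold with $B=0$, so that $A$ is Hurwitz. For all sufficiently large $\gamma$, every real solution of (4), symmetric or not, satisfies $P_i(t)\to P^*$ for all $i\in\mathcal I$.*

**Proof.** Use the coordinates (5) and take $\gamma>\gamma^*$ as in (7). In the proof of Theorem 1, symmetry was used only to exclude equality in (P1). In that step, let $w,v$ now be unit left and right singular vectors of $Z:=S(\tau)-I$ for its largest singular value, and put $z(t):=w^T(S(t)-I)v$. Since $A+A^T=-Q$, at time $\tau$ we have

$$w^TF(S)v=w^T(A^TZ+ZA)v=z\,(w^TAw+v^TAv)\le-qz.$$

This replaces Lemma 1, and the rest of the step is unchanged.

Zero initialization was used only to ensure symmetry and (P1)–(P2) at $t=0$. Hence $P_i(t)\to P^*$ from every real initial state that satisfies (P1)–(P2). These states form a neighborhood of the equilibrium $(\mathbf P^*,\mathbf H/\gamma)$. Since (4) is affine when $D=0$, scaling the deviation from this equilibrium extends the conclusion to all initial states. $\blacksquare$

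## 6 Conclusions

We gave an elementary proof that, under Assumption 1 and for large coupling gain, the PI-coupled Riccati algorithm of [1] converges exponentially from zero to the stabilizing solution of the ARE. Measuring the average error in the $2$-norm makes a separate cone-invariance argument unnecessary. A complex coordinate reduces the coupling to one scalar differential inequality. Directed graphs and gain selection from local information alone are not treated here.
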